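# EXCEPTIONAL SETS FOR THE POINTWISE RATE OF A UNIMODAL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Meyer (2001) states that her unimodal density estimator has error $O_p(n^{-1/4})$ at every point other than the mode. We determine how much of this is true, and how much any estimator can achieve, when the density is only continuous and strictly unimodal on the line. For her estimator, with known or estimated mode and penalty parameter $O(n^{-1/4})$, the sets on which the rate fails are exactly the $G_\delta$ sets of zero $1/2$-dimensional Hausdorff measure. The same holds in dimension $s=r/(1-2r)$ for the rate $n^{-r}$, $0<r\le 1/3$, with penalty $O(n^{-r})$. No estimator can guarantee a smaller dimension, even if the mode is known. With this penalty the error is also almost surely $O((n^{-1}\log\log n)^r)$ outside a set of zero $s$-dimensional measure. For $r<1/3$, no estimator can replace $O$ by $o$ in either the weak or the almost sure result.

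*Key words and phrases:* Hausdorff measure, individual lower bound, law of the iterated logarithm, maximum penalized likelihood, unimodal density estimation.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from $f\in\mathcal F$, the class of continuous densities that increase strictly on $(-\infty,\mu]$ and decrease strictly on $[\mu,\infty)$ for some $\mu$. Without smoothness, an estimator may converge at different speeds at different points. We ask how large the set of slow points can be when $f$ is held fixed.

Grenander (1956) found the maximum likelihood estimator of a monotone density. At a point where the derivative is not zero, Prakasa Rao (1969) obtained the rate $n^{-1/3}$, and Dümbgen, Wellner and Wolff (2016) obtained a law of the iterated logarithm. Wright (1981) treated local power behavior in monotone regression. The closest earlier work is that of Cator (2008, 2011), who expressed the rate through the local behavior of an arbitrary monotone function and showed it to be locally minimax. His lower bound concerns one point, and uses an alternative that changes with $n$.

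Meyer (2001) adapted the penalty of Woodroofe and Sun (1993) to a unimodal density whose mode may be unknown. Her Proposition 3 gives the rate $O_p(n^{-1/4})$ for the unpenalized estimator, for every strictly unimodal $f$ and every $x\ne\mu$. The argument assumes a continuous derivative near $x$, and under that assumption the faster rate $n^{-1/3}$ is available. Without it the statement is false, but we show that the exceptions can be described exactly.

Lower bounds at a fixed density are known for global losses (Devroye (1983), Birgé (1986)), and Fraysse (2013) studied the rates of classical estimators at typical functions in Besov spaces. In real analysis, Rogers and Taylor (1961) related the points of rapid increase of a monotone function to Hausdorff measure, and Buczolich and Nagy (2001) found the Hölder spectrum of a typical monotone function. These analytic results locate the points where a function is rough. They do not show that every estimator must be slow on such a set, which is the main point of our lower bounds.

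Section 2 characterizes the exceptional sets of Meyer's estimator. Section 3 gives the lower bound for arbitrary estimators and derives an optimality property of hers. Section 4 treats almost sure rates and the impossibility of replacing $O$ by $o$. The longer proofs are collected in Section 5.

## 2. Exceptional Sets of the Penalized Estimator

Write $x_1<\cdots<x_n$ for the ordered sample. Let $\alpha=\alpha_n\ge0$ be nonrandom, with $\alpha_n\to0$. For $2\le m\le n$, let $\Lambda_m$ be the maximum of

$$\frac1n\sum_{i=2}^n\log\theta_i-\alpha\theta_m \tag{1}$$

over positive $\theta_2\le\cdots\le\theta_m\ge\cdots\ge\theta_n$ with $\sum\theta_i(x_i-x_{i-1})=1$. The estimator $\hat f_n$ equals the maximizing $\theta_i$ on $(x_{i-1},x_i]$ and is zero elsewhere. If the mode is known, $m$ is determined by $\mu\in(x_{m-1},x_m]$, and is arbitrary when no such index exists. If the mode is unknown, $m$ maximizes $\Lambda_m$. All our results cover both cases. The choice $\alpha=0$ gives Meyer's unpenalized estimator, up to an immaterial factor $n/(n-1)$.

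Let $\omega(x,t)$ be the total variation of $f$ on $[x-t,x+t]$. It is continuous, and strictly increasing in $t$. Define $\delta_n(x)$ as the unique positive solution of

$$\omega\Big(x,\frac1{n\delta^2}\Big)=\delta. \tag{2}$$

**Theorem 1.** *Let $f\in\mathcal F$, $x\ne\mu$ and $\epsilon_n>0$. Then $\hat f_n(x)-f(x)=O_p(\epsilon_n)$ if and only if $\delta_n(x)+\alpha_n=O(\epsilon_n)$.*

For $\alpha=0$ and known mode, the sufficiency is essentially Cator's upper bound. The necessity is what allows exceptional sets to be identified.

A *rate* is a positive sequence $\epsilon=(\epsilon_n)$ such that

$$\epsilon_n\to0\quad\text{and}\quad \ell_n=1/(n\epsilon_n^2)\to0 .$$

An *estimator* is a sequence of jointly Borel functions $T_n(x)=T_n(x;X_1,\ldots,X_n)$, which need not be densities. Its *exceptional set*, for given $f$ and $\epsilon$, consists of the $x\neq\mu$ at which $T_n(x)-f(x)$ is not $O_p(\epsilon_n)$.

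Call a set *$\epsilon$-null* if, for every $\tau>0$, it is covered by countably many intervals $I_j$ for which there are integers $n_j$ with

$$|I_j|\le\ell_{n_j},\qquad \sum_j\epsilon_{n_j}<\tau. \tag{3}$$

Throughout, $r$ and $s$ are related by

$$s=\frac r{1-2r}.$$

If $\epsilon_n=n^{-r}$ with $0<r<1/2$, then $\epsilon_n=\ell_n^s$ and $\ell_{n+1}/\ell_n\to1$. The $\epsilon$-null sets are then the null sets of the $s$-dimensional Hausdorff measure $\mathcal H^s$. See Mattila (1995) for the standard facts on $\mathcal H^s$ used below. Recall that a $G_\delta$ set is a countable intersection of open sets, and let $\phi$ be the standard normal density.

**Theorem 2.** *Let $\epsilon$ be a rate and let $\alpha_n=O(\epsilon_n)$.*

(i) *For every $f\in\mathcal F$, the exceptional set of $\hat f_n$ is an $\epsilon$-null $G_\delta$ set.*

(ii) *Let $\epsilon_n=n^{-r}$ with $0<r\le1/3$, and let $\eta>0$. Every $G_\delta$ set $E\subset\mathbb R\setminus\{0\}$ with $\mathcal H^s(E)=0$ equals the exceptional set of $\hat f_n$ for some $f\in\mathcal F$ with mode $0$ and $\sup|\log(f/\phi)|\le\eta$.*

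Thus Meyer's rate $n^{-1/4}$ always holds outside an $\mathcal H^{1/2}$-null set. It can fail at precisely the Liouville numbers, but it cannot fail throughout the middle-thirds Cantor set. The condition on the penalty is needed: if $\alpha_n\neq O(\epsilon_n)$, Theorem 1 makes every $x\ne\mu$ exceptional.

## 3. Lower Bounds for Arbitrary Estimators

Let $\mathcal F_0$ consist of the members of $\mathcal F$ with mode $0$, with metric $\min\{1,\sup|\log(f/g)|\}$. The positive continuous densities that are weakly unimodal about $0$ form a complete space in this metric, and $\mathcal F_0$ is a $G_\delta$ subset of it. So Baire's theorem holds in $\mathcal F_0$. A property holds for *typical* $f$ if it holds on a dense $G_\delta$ subset. It then holds, in particular, for densities whose ratio to $\phi$ is as close to one as we please.

**Theorem 3.** *Let $T_n$ be any estimator and $\epsilon$ any rate. Let $\rho$ be a Borel probability measure concentrated on an $\epsilon$-null subset of $\mathbb R\setminus\{0\}$. For typical $f\in\mathcal F_0$ and $\rho$-almost every $x$, there is a subsequence along which $|T_n(x)-f(x)|/\epsilon_n\to\infty$ in probability.*

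The estimator may be designed for the given $\rho$ and $\epsilon$, and the density does not change with $n$.

"Almost every" cannot be strengthened to "every". Given any Cantor set $E$, take a Borel map $x\mapsto g_x$ from $E$ onto the continuous functions on $\mathbb R$, and put $T_n(x)=g_x(x)$ on $E$. Whatever $f$ is, this estimator is exactly right at some point of $E$.

**Corollary 1.** *Let $\epsilon$ be a rate, let $\alpha_n=O(\epsilon_n)$, and let $\rho$ be a Borel probability measure on $\mathbb R\setminus\{0\}$. The following are equivalent.*

(a) *Some estimator has error $O_p(\epsilon_n)$ at $\rho$-almost every point, for every $f\in\mathcal F_0$.*

(b) *$\rho$ vanishes on all $\epsilon$-null Borel sets.*

(c) *$\hat f_n$ has error $O_p(\epsilon_n)$ at $\rho$-almost every point, for every $f\in\mathcal F_0$.*

**Proof.** If (b) fails, apply Theorem 3 to $\rho$ conditioned on an $\epsilon$-null set, and (a) fails. Theorem 2 shows that (b) implies (c), and (c) implies (a).

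If $\alpha_n=O(n^{-1/2})$, as for Meyer's choices $n^{-3/5}$ and $n^{-2/3}$, one estimator is therefore optimal for all rates and all measures at once.

**Corollary 2.** *Let $T_n$ be any estimator. For typical $f\in\mathcal F_0$, its exceptional set for $n^{-r}$ has Hausdorff dimension at least $r/(1-2r)$ in every nonempty open interval, for all $0<r\le1/3$, and has full Lebesgue measure for all $1/3<r<1/2$. If $\alpha_n=O(n^{-1/3})$, the dimension for $\hat f_n$ is at most $r/(1-2r)$, for all $f\in\mathcal F$ and all $0<r\le1/3$.*

**Proof.** For rational $r\le1/3$, rational $0<s'<s$, and a rational interval not containing $0$, apply Theorem 3 to the natural measure on a self-similar Cantor set of dimension $s'$ in that interval. Sets of full measure have dimension at least $s'$. For rational $r>1/3$ the whole line is null, and we take $\rho$ normal. Intersect these countably many typical sets, and note that exceptional sets grow with $r$. The last statement follows from Theorem 2.

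A kernel estimator does not share this optimality. With a power bandwidth, the rectangular kernel can match the bound for at most one $r<1/3$. We write $F$ and $F_n$ for the true and empirical distribution functions, and also for the corresponding measures.

**Proposition 1.** *Let $T_n(x)=F_n(x-h,x+h]/(2h)$, where $h=n^{-\beta}$ and $0<\beta<1$. If $0<r<1/3$ and $\beta\ne1-2r$, then for some $f\in\mathcal F_0$ the exceptional set for $n^{-r}$ has dimension greater than $s$.*

## 4. Almost Sure Rates

Along a sample path the set of slow points is random. For $s<1$ the measure $\mathcal H^s$ is not $\sigma$-finite, so results at fixed points do not control this set through Fubini's theorem. Nevertheless, an iterated logarithm suffices. Put

$$\bar\epsilon_n=\Big(\frac{\log\log n}{n}\Big)^r .$$

**Theorem 4.** *Let $f\in\mathcal F$, $0<r\le1/3$ and $\alpha_n=O(\bar\epsilon_n)$. With probability one, $\hat f_n(x)-f(x)=O(\bar\epsilon_n)$ for all $x$ outside a set of $\mathcal H^s$ measure zero.*

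For $r<1/3$, neither this result nor Theorem 2(i) can be improved by changing the estimator.

**Theorem 5.** *Let $0<r<1/3$ and let $T_n$ be any estimator. There is an $f\in\mathcal F_0$ with the following properties.*

(i) *The set of $x$ at which $T_n(x)-f(x)$ is not $o_p(n^{-r})$ has positive $\mathcal H^s$ measure.*

(ii) *With probability one, the set of $x$ at which $\limsup_n|T_n(x)-f(x)|/\bar\epsilon_n>0$ has positive $\mathcal H^s$ measure.*

So if $\mathcal H^{1/2}$-null sets are neglected, $n^{-1/4}$ is the best possible rate in probability over $\mathcal F$, and $(n^{-1}\log\log n)^{1/4}$ is the best possible almost sure rate.

## 5. Proofs

Let $H=f(\mu)$, and let $D_n$ be the supremum of $|F_n(I)-F(I)|$ over all intervals. Then $D_n\ge1/n$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $D_n=O_p(n^{-1/2})$, and $D_n=O((n^{-1}\log n)^{1/2})$ almost surely. In studying $\hat f_n$ we take $x>\mu$. The other side follows by reflection, which affects the definition only at the observations.

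The first two lemmas reduce $\hat f_n$ to the slope of a concave majorant. They use the switching relation of Groeneboom (1985) and the excess mass of Müller and Sawitzki (1991). Call $(x_u,x_v]$ *admissible for $m$* if $u<m\le v$. Put

$$e_\lambda(I)=F_n(I)-\lambda|I|,\qquad M_m(\lambda)=\max_{I\text{ admissible}}e_\lambda(I).$$

For $x>x_m$, the left slope of the least concave majorant of $F_n$ on $[x_m,\infty)$ is

$$\bar f_n(x)=\inf_{x_m\le u<x}\ \sup_{v\ge x}\frac{F_n(u,v]}{v-u}. \tag{4}$$

**Lemma 1.** *Let $\theta$ maximize* (1)*, and put $\gamma=1-1/n-\alpha\theta_m$ and $t_m=\gamma\theta_m$. With probability one, $\gamma\to1$ uniformly in $m$, and the following hold for all large $n$ and all $m$. The fitted density is $\min\{t_m,\bar f_n(x)\}/\gamma$ for $x>x_m$, and*

$$t_m=\max_{I\text{ admissible}}\frac{F_n(I)}{\alpha/\gamma+|I|}. \tag{5}$$

*For all sufficiently small $\lambda_0>0$, depending on the sample,*

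$$\Lambda_m=c_n(\lambda_0)+\int_{\lambda_0}^{t_m}M_m(\lambda)\frac{d\lambda}\lambda+o(1), \tag{6}$$

*where $c_n(\lambda_0)$ does not depend on $m$ and the remainder is uniform in $m$ and $\lambda_0$.*

**Proof.** By concavity, there is a multiplier $\gamma$ such that $\theta$ maximizes (1) minus $\gamma\sum\theta_i(x_i-x_{i-1})$ under the order restrictions alone. Rescaling $\theta$ shows that $\gamma$ has the stated value. If $\gamma\le0$, the criterion increases in each $\theta_i$ with $i\neq m$, so all $\theta_i$ equal $1/(x_n-x_1)$. For large $n$ this gives $\gamma>0$, a contradiction.

Let $I_\lambda$ be the union of the $(x_{i-1},x_i]$ with $\gamma\theta_i>\lambda$. For $\lambda_0\le\min\gamma\theta_i$,

$$\frac1n\sum\log(\gamma\theta_i)-\gamma\sum\theta_i(x_i-x_{i-1})=\frac{n-1}n\log\lambda_0-\lambda_0(x_n-x_1)+\int_{\lambda_0}^{t_m}e_\lambda(I_\lambda)\frac{d\lambda}\lambda. \tag{7}$$

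So we are maximizing $\int_{\lambda_0}^{t_m}\{e_\lambda(I_\lambda)-\alpha\lambda/\gamma\}\,d\lambda/\lambda$ over $t_m$ and over nested admissible intervals.

The two endpoints of an admissible maximizer of $e_\lambda$ are optimized separately. They move inward as $\lambda$ grows, and equal $x_1$ and $x_n$ for small $\lambda$. Hence $I_\lambda$ maximizes $e_\lambda$ for $\lambda<t_m$, and $t_m$ is the zero of the strictly decreasing function $M_m(\lambda)-\alpha\lambda/\gamma$. This gives (5), which is Meyer's formula (4). The right endpoint of $I_\lambda$ maximizes $F_n(y)-\lambda y$ over $y\ge x_m$, which gives the formula for the fitted density.

The interval $I$ on which the fit equals $\theta_m$ attains (5) and has length at most $1/\theta_m$. Therefore $\alpha\theta_m\le F_n(I)\le H/\theta_m+D_n$, so that $(\alpha\theta_m)^2\le\alpha H+D_n\alpha\theta_m$. Thus $\alpha\theta_m\to0$ and $\gamma\to1$ uniformly, and (6) follows from (7).

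Consistency of likelihood estimates of the mode was shown by Bickel and Fan (1996) and Meyer (2001). We need it almost surely and with no tail condition.

**Lemma 2.** *With probability one, $x_m\to\mu$, and for every $x>\mu$ and all large $n$,*

$$\hat f_n(x)=\bar f_n(x)\{1+\alpha H+o(\alpha)+O(D_n)\}. \tag{8}$$

**Proof.** If $x_m\to\mu$, then using short intervals around $\mu$ in (5) gives $\liminf t_m\ge H$. This applies to the known-mode index $m_0$.

Let $M(\lambda)=\int(f-\lambda)_+$ and fix $\eta>0$. Choose $c<H$ so close to $H$ that $M(c)<\{c-f(\mu\pm\eta/2)\}\eta/2$ for both signs. Then $F(I)\le c|I|$ for every interval not contained in $(\mu-\eta,\mu+\eta)$. Fix $c'\in(c,H)$, and let $\kappa>0$ be the smaller of the integrals of $(f-c')_+$ over the two sides of $\mu$.

Let $\lambda\le c'$. The maximum of $e_\lambda$ over all $(x_u,x_v]$ is at least $M(\lambda)-2D_n$, as is seen by taking the extreme observations in $\{f\ge\lambda\}$. An interval not admissible for $m_0$ lies on one side of $\mu$, and so has $e_\lambda\le M(\lambda)-\kappa+D_n$. Consequently, for large $n$, all $m$ and all $\lambda\le c'$,

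$$M_{m_0}(\lambda)\ge\max\{M_m(\lambda),\,M(c')/2\}.$$

If $|x_m-\mu|\ge\eta$, then $M_m(\lambda)\le D_n$ for $\lambda\ge c$. By the Borel–Cantelli lemma all spacings eventually exceed $n^{-4}$, so $t_m\le n^4$. Since $M_{m_0}\ge0$ on $(0,t_{m_0}]$, (6) gives

$$\Lambda_{m_0}-\Lambda_m\ge\tfrac12M(c')\log(c'/c)-D_n\log(n^4/c)-o(1)>0 .$$

Hence $x_m\to\mu$ for the estimated mode too.

By (5) and $F_n(I)\le H|I|+D_n$, either $t_m\le H$ or $\alpha\theta_m\le D_n$. Together with $\liminf t_m\ge H$, this gives $1/\gamma=1+\alpha H+o(\alpha)+O(D_n)$. Finally, taking $u=(\mu+x)/2$ in (4) shows that $\limsup\bar f_n(x)<H$, so eventually $\hat f_n(x)=\bar f_n(x)/\gamma$.

**Lemma 3.** *For $y\in\mathbb R$, $N\geq1$ and $0<\epsilon\le1$, let $R(y)$ be the smallest $z\ge0$ such that*

$$|(F_n-F)(v)-(F_n-F)(y)|\le\epsilon\max\{z,|v-y|\}$$

*for all $v$ and all $N\le n\le2N$. Then $P\{R(y)>z\}\le C\exp(-cN\epsilon^2z)$, where $c,C>0$ depend only on $H$.*

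**Proof.** Let $S_n$ be $n$ times the supremum of the left side over $|v-y|\le w$. Let $\xi$ count the first $n\le2N$ observations that fall in $[y-w,y+w]$, so that $E\xi\le4NHw$. Then $S_n\le|\xi-E\xi|+2\xi\Delta$, where $\Delta$ is the Kolmogorov statistic of these $\xi$ observations for their conditional distribution.

Bernstein's inequality for $\xi$, and the DKW inequality given $\xi$, yield $P(S_n\ge b)\le4\exp\{-cb^2/(Nw)\}$ for $0<b\le Nw$. Etemadi's inequality for norms of sums of independent terms gives $P(\max_{n\le2N}S_n\ge3b)\le3\max_{n\le 2N}P(S_n\ge b)$.

If $R(y)>z$, then $\max_{n\le 2N}S_n>N\epsilon w/2$ for some $w=2^jz$, $j\ge0$. Summing over $j$ proves the bound when $N\epsilon^2z\ge1$. Otherwise it holds on enlarging $C$.

**Proof of Theorem 1.** Write $\delta=\delta_n(x)$ and $\ell=1/(n\delta^2)$. By (2), continuity gives $\delta\to0$, and strict monotonicity then gives $\ell\to0$. Thus $n\ell\to\infty$ and $n^{-1/2}=o(\delta)$, and eventually $f(x-\ell)-f(x+\ell)=\delta$. Put

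$$W_n(z)=n\delta\{(F_n-F)(x+z\ell)-(F_n-F)(x)\},\qquad\|w\|=\sup_z\frac{|w(z)|}{1+|z|}.$$

The local empirical process $W_n$ converges weakly on compact intervals to a two-sided Brownian motion $W$ with variance $f(x)|z|$. Lemma 3 gives $P\{\sup_{|z|\ge T}|W_n(z)/z|>\eta\}\le C\exp(-c\eta^2T)$ for large $n$. So $\|W_n-w\|$ converges in distribution to $\|W-w\|$ for every bounded continuous $w$. In particular $\|W_n\|=O_p(1)$. If $w(0)=0$, the support theorem on $[-T,T]$ and independence of the increments beyond $\pm T$ give

$$\liminf_nP\{\|W_n-w\|<1/9\}>0. \tag{9}$$

By Lemma 2, eventually $f\ge f(x-\ell)$ on $[x_m,x-\ell]$. Then, for $x_m\le u<x\le v$,

$$F(u,x+\ell]\ge f(x-\ell)(x+\ell-u)-2\ell\delta,\qquad F(x-\ell,v]\le f(x+\ell)(v-x+\ell)+2\ell\delta .$$

Taking $v=x+\ell$, and then $u=x-\ell$, in (4), we obtain

$$\bar f_n(x)\ge f(x-\ell)+\delta\inf_{a\le0}\frac{W_n(1)-W_n(a)-2}{1-a}, \tag{10}$$

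$$\bar f_n(x)\le f(x+\ell)+\delta\sup_{b\ge0}\frac{W_n(b)-W_n(-1)+2}{1+b}. \tag{11}$$

Hence $|\bar f_n(x)-f(x)|\le\delta(2+3\|W_n\|)=O_p(\delta)$.

Apply (9) with $w=0$ on $(-\infty,0]$ and $w(1)=2$. By (10), the probability that $\bar f_n(x)\ge f(x-\ell)-\delta/3$ stays bounded away from zero. The mirror image of $w$ and (11) give the same conclusion for $\bar f_n(x)\le f(x+\ell)+\delta/3$. These thresholds differ by $\delta/3$. So for all nonrandom $a_n$,

$$\liminf_nP\{|\bar f_n(x)-a_n|\ge\delta/6\}>0. \tag{12}$$

By (8),

$$\hat f_n(x)-f(x)=\bar f_n(x)-f(x)+\alpha Hf(x)+o_p(\alpha+\delta).$$

This is $O_p(\alpha+\delta)$. It is not $o_p(\alpha+\delta)$ along any subsequence. Indeed, along a further subsequence either $\delta=o(\alpha)$, and the term $\alpha Hf(x)$ dominates, or $\alpha=O(\delta)$, and (12) applies. These two facts prove the theorem.

**Proof of Theorem 2.** By Theorem 1 and (2), the exceptional set is

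$$\bigcap_{K\ge1}\ \bigcup_{n\ge1}\{x\ne\mu:\ \omega(x,\ell_n/K^2)>K\epsilon_n\}, \tag{13}$$

which is a $G_\delta$ set. Fix $K\ge4$. Each of its points is the center of an interval of radius $\ell_n/K^2$, for some $n$, on which $f$ has variation greater than $K\epsilon_n$. Vitali's covering lemma gives a disjoint subfamily whose fivefold enlargements cover the set. The enlargements have lengths at most $\ell_{n_j}$, and $\sum\epsilon_{n_j}\le2H/K$ because $f$ has total variation $2H$. This proves (i).

For $\epsilon_n=n^{-r}$, (13) is the set of $x\ne\mu$ at which

$$\limsup_{t\downarrow0}\ \omega(x,t)/t^s=\infty. \tag{14}$$

Part (ii) is thus a realization problem of the kind studied by Zahorski (1946) and Rogers and Taylor (1961). We solve it with the device used in Frostman's lemma.

Assume $\eta<1$, and write $E=\bigcap_{k\ge1}G_k$ with decreasing open sets $G_k\subset\mathbb R\setminus\{0\}$. For each $k$, cover $E$ by disjoint half-open dyadic intervals $Q_1,Q_2,\ldots$, at distances $d_i>0$ from the complement of $G_k$, such that

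$$\sum_i\frac{|Q_i|^s}{\min(1,d_i)}\le\eta4^{-k}. \tag{15}$$

To do so, cover each null set $\{x\in E:\operatorname{dist}(x,G_k^c)>1/j\}$ separately, and retain the maximal intervals.

Build a measure $\nu_k$ in steps. At step $i$, add the largest multiple of Lebesgue measure on $Q_i$ that preserves $\nu_k(Q)\le|Q|^s$ for every dyadic $Q$. The total mass is at most $\eta4^{-k}$, so the constraints with $|Q|\ge1$ are slack. Since $s\le1$, those with $Q\subset Q_i$ follow from the one for $Q_i$. After step $i$, equality therefore holds for some $Q\supset Q_i$, and $|Q|^s\le\eta4^{-k}$ for this $Q$.

Let $\nu=\sum_k2^k\nu_k$, a nonatomic measure of mass at most $\eta$. If $x\in E$, then $\nu[x-t_k,x+t_k]\ge2^kt_k^s$ for some $t_k\to0$. If $x\notin E$, then $x\notin G_k$ for all large $k$, and for these $k$ (15) gives $\nu_k[x-t,x+t]\le\eta4^{-k}t$. Each of the finitely many other $\nu_k$ contributes $O(t^s)$, so $\nu[x-t,x+t]=O(t^s)$.

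Take $f(y)$ proportional to $\phi(y)e^{-V(y)}$, where $V(y)$ is the $\nu$-measure of the interval between $0$ and $y$. Then $f\in\mathcal F_0$ and $|\log(f/\phi)|\le\eta$. For $x\ne0$, $\omega(x,t)$ has the same order as $t+\nu[x-t,x+t]$ when $t\downarrow0$. So (14) holds exactly on $E$.

**Proof of Theorem 3.** For integers $K\ge2$, let $B_K(f)$ be the Borel set of $x$ such that

$$P_f\{|T_n(x)-f(x)|\le K\epsilon_n\}<1/K\quad\text{for some }n\ge K.$$

The probability is upper semicontinuous in $f$. By Fatou's lemma, $\mathcal O_K=\{f:\rho(B_K(f))>1-2/K\}$ is open. The sets $B_K(f)$ decrease in $K$, so $f\in\bigcap\mathcal O_K$ implies $\rho(\bigcap B_K(f))=1$, which is the assertion. It remains to show that $\mathcal O_K$ is dense. We vary one coordinate at a time, as in Assouad (1983), but each coordinate has its own sample size.

Fix $f_0\in\mathcal F_0$ and $0<\eta\le\log2$. Choose a compact $S\subset\mathbb R\setminus\{0\}$ with $\rho(S)>1-1/K$. Put $a=\min_Sf_0$, $H_0=f_0(0)$, $M=2K^2$ and $A=8K/a$. Fix an integer $L\ge24K^2H_0M^2A^2$.

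Cover the null set carrying $\rho$ as in (3), with equality in the lengths, and cut each interval into $L$ equal pieces. Retain finitely many pieces that meet $S$ and together cover a part of $S$ of measure greater than $1-1/K$. Rename these $I_j$, so that $|I_j|=\ell_{n_j}/L$ and $\sum\epsilon_{n_j}<L\tau$. Let $J_j$ be the concentric interval of three times the length, and put $b_j=A\epsilon_{n_j}$. As $\tau\to0$, the smallest $n_j$ tends to infinity. We may therefore assume that

$$n_j\ge K,\qquad 0\notin J_j,\qquad16H_0^2M|J_j|<a,\qquad M\sum_jb_j\le\eta .$$

For $1\le i\le M$, let $\psi_{j,i}$ be continuous and monotone, equal to $0$ on the side of $J_j$ containing the origin, to $ib_j$ on $I_j$, and to $Mb_j$ on the far side of $J_j$. For $\sigma=(\sigma_j)$ with entries in $\{1,\ldots,M\}$, put

$$g_\sigma=f_0\exp\Big(-\sum_j\psi_{j,\sigma_j}\Big),\qquad Z_\sigma=\int g_\sigma,\qquad f_\sigma=g_\sigma/Z_\sigma .$$

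Then $1/2\le Z_\sigma\le1$, $f_\sigma\in\mathcal F_0$, and $|\log(f_\sigma/f_0)|\le\eta$.

Suppose that $\sigma$ and $\sigma'$ differ in coordinate $j$ only. The functions $g_\sigma$ and $g_{\sigma'}$ agree outside $J_j$, so $|Z_\sigma-Z_{\sigma'}|\le H_0|J_j|Mb_j$. For $x\in S\cap I_j$,

$$|f_\sigma(x)-f_{\sigma'}(x)|\ge\tfrac12ab_j-4H_0^2|J_j|Mb_j>2K\epsilon_{n_j}. \tag{16}$$

On the other hand,

$$n_j\int(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}})^2\le8n_j\int(\sqrt{g_\sigma}-\sqrt{g_{\sigma'}})^2\le2n_jH_0|J_j|M^2b_j^2\le\frac1{4K^2}.$$

So the two laws of a sample of size $n_j$ differ by at most $1/(2K)$ on any event.

Fix $x\in S\cap I_j$ and all coordinates except $\sigma_j$. By (16), the $M$ events $\{|T_{n_j}(x)-f_\sigma(x)|\le K\epsilon_{n_j}\}$ are disjoint. If one has probability at least $1/K$ under its own $f_\sigma$, it has probability at least $1/(2K)$ under the density with $\sigma_j=1$. This happens for at most $2K$ of the $M$ values.

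For uniformly distributed $\sigma$, therefore, $x\in B_K(f_\sigma)$ with probability at least $1-1/K$. The mean of $\rho(B_K(f_\sigma))$ exceeds $(1-1/K)^2$, and some $f_\sigma$ lies in $\mathcal O_K$.

**Proof of Proposition 1.** The centered estimator is asymptotically normal, with standard deviation of order $n^{-(1-\beta)/2}$. If $\beta>1-2r$, every $x\ne0$ is exceptional. If $\beta<1-2r$, only the bias matters. Choose $s<s'<\min(1,r/\beta)$, and let $G$ be the Cantor function of the two-piece self-similar set in $[1,2]$ with ratio $q=2^{-1/s'}$. Put

$$f(y)=\tfrac14\{\phi(y)+G(y+3)-G(y)\}. \tag{17}$$

This belongs to $\mathcal F_0$ for any continuous distribution function $G$ carried by $[1,2]$.

Let $a$ be the left end of an interval of stage $k$, and let $\kappa=1-2q$. Then $G$ is constant on $[a-\kappa q^k,a]$, and $G(a+t)-G(a)\ge t^{s'}/2$ for $0\le t\le q^k$. For large $k$, choose $n$ with $\kappa q^k/2\le h\le\kappa q^k$. The moving average of $G$ exceeds $G$ by at least $h^{s'}/8$ at $a$. Since $G$ is Hölder of order $s'$, the excess is at least $h^{s'}/16$ within distance $cq^k$ of $a$, for a constant $c>0$.

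Under the Cantor measure, almost every $x$ is this close to such an endpoint for infinitely many $k$. Since $\phi$ contributes only $O(h^2)$, the absolute bias at $x$ is infinitely often at least a constant times $n^{-\beta s'}$, and $\beta s'<r$. The exceptional set has dimension at least $s'$.

**Proof of Theorem 4.** By (8), it suffices to consider $\bar f_n(x)$ for $x\in(p,q)$, where $\mu<p<q$. For large $k$, let $N=2^k$ and $\epsilon=\bar\epsilon_N$. Choose a nonrandom grid in $[p,q]$, containing both ends and at most $H/\epsilon+2$ points, such that $f$ falls by at most $\epsilon$ between neighbors. Define $R(y)$ as in Lemma 3.

Put $z_k=A\epsilon^{1/s}$, so that $N\epsilon^2z_k=A\log\log N$. For a large constant $A$, integrating the bound of Lemma 3 gives

$$E[R(y)^s;\,R(y)>z_k]\le C'\epsilon k^{-2}.$$

Call $[y-R(y),y+R(y)]$ *bad* if $y$ is a grid point of stage $k$ and $R(y)>z_k$. The expected sum of the $s$th powers of the lengths of all bad intervals, over all stages, is finite. So almost surely the points lying in infinitely many bad intervals form an $\mathcal H^s$-null set. The set where (14) holds is also null, by the proof of Theorem 2.

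Let $x\in(p,q)$ lie in neither set. For large $k$, let $y$ be the last grid point not exceeding $x-z_k$, and let $y'$ be the first not less than $x+z_k$. As $x$ is in no bad interval of stage $k$, we have $R(y)\le x-y$ and $R(y')\le y'-x$. By Lemma 2, eventually $x_m<p$ and $f(x_m)>f(p)$. Taking $u=y$, and then $v=y'$, in (4) gives

$$f(y')-\epsilon\le\bar f_n(x)\le f(y)+\epsilon,\qquad N\le n\le2N .$$

Hence $|\bar f_n(x)-f(x)|\le\omega(x,z_k)+2\epsilon=O(\epsilon)=O(\bar\epsilon_n)$.

**Proof of Theorem 5.** We use a Cantor function whose pieces are shifted at random on every scale. Since $s<1$, there is an integer $b\ge3$ such that $q=b^{-1/s}$ satisfies $(b+1)q\le1$. Attach independent fair labels $\sigma_w\in\{0,1\}$ to the finite words $w$ in the alphabet $\{0,\ldots,b-1\}$. Independently, let $\xi_1,\xi_2,\ldots$ be independent uniform letters. Put

$$\tau_k=\sigma_{\xi_1\cdots\xi_{k-1}},\qquad p_k=\xi_k+\tau_k,\qquad x=1+\sum_{k\ge1}p_kq^k .$$

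Let $\rho_\sigma$ be the law of $x$ given $\sigma$, and let $G_\sigma$ be its distribution function.

Given $\sigma$, each word of length $k$ confines $x$ to an interval of length $q^k$ in $[1,2]$. These $b^k$ intervals have disjoint interiors and are ordered lexicographically. It follows that $\rho_\sigma(I)\le3b|I|^s$ for every interval $I$. Sets of positive $\rho_\sigma$ measure therefore have positive $\mathcal H^s$ measure. It also follows that

$$G_\sigma(x)=\sum_k\xi_kb^{-k}=\sum_kp_kb^{-k}-\sum_k\tau_kb^{-k}. \tag{18}$$

Define $f_\sigma$ by (17) with $G=G_\sigma$. Given $(\sigma,\xi)$, draw the observations from $f_\sigma$, and call their law $P_\sigma$. Write $\mathbb P$ and $\mathbb E$ for the joint law and its expectation.

The possible values of $\sum_j\tau_jb^{-j}$ with $\tau_k=0$ are at distance at least $b^{-k}/2$ from those with $\tau_k=1$. Let $n_k$ be sample sizes, to be chosen below. By (17) and (18), $T_{n_k}(x)$ and the sequence $p=(p_j)$ yield an estimate of this sum. Choosing the nearer of the two sets gives a guess $\hat\tau_k\in\{0,1\}$, a function of $p$ and $X_1,\ldots,X_{n_k}$, such that

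$$\hat\tau_k\ne\tau_k\quad\Longrightarrow\quad|T_{n_k}(x)-f_\sigma(x)|\ge b^{-k}/16. \tag{19}$$

The events $V_k=\{1\le p_k\le b-1\}$ are independent and have probability $1-1/b$. On $V_k$, define $(\sigma',\xi')=\Theta_k(\sigma,\xi)$ as follows. With $w=\xi_1\cdots\xi_{k-1}$, replace $\sigma_w$ by $1-\sigma_w$ and $\xi_k$ by $\xi_k'=p_k-(1-\sigma_w)$. Then exchange the labeled subtrees rooted at $w\xi_k$ and $w\xi_k'$.

The map $\Theta_k$ is a measure-preserving involution of $V_k$. It reverses $\tau_k$, and leaves $p$, $x$ and the other $\tau_j$ unchanged. It alters $G_\sigma$ only on an interval of length $q^{k-1}$, and by at most $b^{1-k}$. All the densities are at least $\phi(2)/4$ on $[-2,2]$, and $q^kb^{-2k}=b^{-k/r}$. So $\int f_\sigma^2/f_{\sigma'}\le1+C_0b^{-k/r}$ for a constant $C_0$. By the Cauchy–Schwarz inequality, every event $A$ determined by $X_1,\ldots,X_{n_k}$ satisfies

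$$P_\sigma(A)^2\le\exp(C_0n_kb^{-k/r})\,P_{\sigma'}(A). \tag{20}$$

For (i), take $n_k=\lfloor b^{k/r}\rfloor$, and put $e_k(\sigma,\xi)=P_\sigma(\hat\tau_k\ne\tau_k)$. On $V_k$, (20) gives $(1-e_k)^2\le\exp(C_0)\,e_k\circ\Theta_k$. So one of $e_k$ and $e_k\circ\Theta_k$ is at least $c=\exp(-C_0)/4$, and $\mathbb P(e_k\ge c)\ge1/3$. With probability at least $1/3$, then, $e_k\ge c$ infinitely often. In that case (19) shows that $T_n(x)-f_\sigma(x)$ is not $o_p(n^{-r})$ under $P_\sigma$.

For (ii) we sum the probabilities of disjoint error events, in the manner of the sequential lower bound of Farrell (1964). Take $n_k=\lfloor C_0^{-1}b^{k/r}\log k\rfloor$ for large $k$, so that the factor in (20) is at most $k$. Fix a large $k_0$. Let $A_k$ be the event that $\hat\tau_j=\tau_j$ for $k_0\le j\le k$, and let $\pi(\sigma,\xi)=P_\sigma(\bigcap_kA_k)$.

On $V_k$, the samples that produce $A_k$ for $(\sigma,\xi)$ are exactly those that produce $A_{k-1}\setminus A_k$ for $\Theta_k(\sigma,\xi)$. By (20) and invariance of the measure,

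$$1\ge\sum_{k>k_0}\mathbb P(A_{k-1}\setminus A_k)\ge\mathbb E\Big[\pi^2\sum_{k>k_0}\frac{1_{V_k}}k\Big].$$

The last series diverges almost surely, so $\pi=0$ almost surely. As $k_0$ is arbitrary, almost surely infinitely many guesses are wrong. Since $\bar\epsilon_{n_k}\sim C_0^rb^{-k}$, (19) gives $\limsup_n|T_n(x)-f_\sigma(x)|/\bar\epsilon_n>0$ with $\mathbb P$-probability one.

By Fubini's theorem, there is a $\sigma$ for which the set in (i) has positive $\rho_\sigma$ measure and, $P_\sigma$-almost surely, the set in (ii) has $\rho_\sigma$ measure one. Take $f=f_\sigma$.
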